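# PIECE-WISE LINEAR NETWORKS AS UNIQUE SMALLEST REPRESENTATIONS OF THEIR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

When does the function computed by a deep network determine the network? For ReLU, every architecture with input and hidden widths at least two is known to have an open set of parameters that are unique, within that architecture, up to permutation and scaling. We extend this result in two directions at once. The activation may be any non-affine continuous piece-wise linear function. Uniqueness holds among all networks of no greater size, whatever their depth, widths and weights; this part is new even for ReLU. We also give a necessary and sufficient condition for *almost every* deep network to be unique in this sense, leaving open one case at width two. For leaky ReLU, the condition is that the widths do not increase before the last hidden layer. The proofs rest on one local fact: two generic networks that compute the same function have the same pre-activations near its folds, up to affine maps.

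## 1 INTRODUCTION

Training acts on parameters, but only the resulting function is observed. A statement about the hidden units of a network is a statement about that function only if no substantially different network computes it too.

Phuong & Lampert (2020) proved that every ReLU architecture with non-increasing widths, all at least two before the output, contains a network whose function determines it up to permutation and scaling. The competitors in their theorem are non-degenerate networks of the same architecture. They left open the case of leaky ReLU and other piece-wise linear activations.

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and piece-wise linear, with a finite nonempty set $B$ of breakpoints. A network $\theta=(W_1,b_1,\dots,W_L,b_L)$ of architecture $(d_0,\dots,d_L)$ computes
$$h_\theta(z)=W_L\,\sigma(\cdots\sigma(W_1z+b_1)\cdots)+b_L .$$
The following operations preserve $h_\theta$.

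1. Permuting the units of a hidden layer.
2. Applying a *symmetry* at a hidden unit. A symmetry is an affine bijection $\varphi$ of $\mathbb R$ with $\sigma\circ\varphi=\psi\circ\sigma$ for some affine bijection $\psi$. The unit's pre-activation is composed with $\varphi$, and $\psi^{-1}$ is absorbed into the next layer.

Networks related by these operations are called *equivalent*. For ReLU and leaky ReLU, the symmetries are the positive scalings. For the absolute value they are all nonzero scalings, and for hard tanh they are $t\mapsto\pm t$.

The *size* of a network is its number of weights if $|B|=1$, and its number of weights and biases otherwise. Up to the constant $d_L$, this is the number of parameters left after accounting for symmetries.

**Theorem 1.** *Let $\sigma$ be as above, let $L\ge2$ and $d_0,\dots,d_{L-1}\ge2$, and let $\mathcal Z\subseteq\mathbb R^{d_0}$ be open and nonempty. There is a nonempty open set of parameters $\theta$ with the following property. If $\eta$ is any network with activation $\sigma$, of any depth and widths, such that*
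$$\operatorname{size}(\eta)\le\operatorname{size}(\theta)\qquad\text{and}\qquad h_\eta=h_\theta\ \text{ on }\mathcal Z,\tag{1}$$
*then $\eta$ has the architecture of $\theta$ and is equivalent to $\theta$.*

We call such a $\theta$ *identifiable on $\mathcal Z$*. No non-degeneracy is required of $\eta$.

The second result says when the open set can be replaced by a set of full measure. Let $s_-$ and $s_+$ be the slopes of $\sigma$ near $-\infty$ and $+\infty$.

**Theorem 2.** *Let $L\ge3$ and $d_0,\dots,d_{L-1}\ge2$. If $\sigma$ is surjective and constant on some interval, assume that these widths are at least $3$. Then almost every $\theta$ is identifiable on $\mathbb R^{d_0}$ if and only if*
$$s_-=s_+\ne0,\qquad\text{or}\qquad s_-s_+>0\ \text{ and }\ d_0\ge d_1\ge\dots\ge d_{L-2}.\tag{2}$$
*If (2) fails, uniqueness fails on a nonempty open set, even within the architecture.*

In particular, almost every leaky ReLU network in the deep architectures considered by Phuong & Lampert is identifiable on $\mathbb R^{d_0}$.

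Sections 3–5 develop the geometric tools, and Section 6 assembles them. Complete proofs are in the Appendix.

## 2 RELATED WORK

Uniqueness results for sigmoidal networks go back to Sussmann (1992) and Fefferman (1994). Vlačić & Bölcskei (2021) organise the problem around affine identities satisfied by the activation. Our symmetries are the identities that involve a single unit. For leaky ReLU, Galanti et al. (2018) treat one hidden layer.

For deep ReLU networks, Grigsby et al. (2023) complement the theorem of Phuong & Lampert by covering architectures with no hidden layer narrower than the input. Bona-Pellissier et al. (2023) give sufficient conditions for non-increasing widths, and Gegenfurtner et al. (2026) describe the generic fibres of three-layer bottleneck networks.

The closest result is due to Grillo & Montúfar (2026). For every ReLU architecture with input and hidden widths at least two, they find an open set of parameters that are unique among all parameters of that architecture. Theorem 1 contains this statement. They also exclude shallower *generic* networks of arbitrary width. That result is incomparable with ours, which bounds the competitor's size but allows it to be shallower, deeper or degenerate.

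Several of our tools have earlier sources. Fold-sets and transparency are adapted from Phuong & Lampert. Reading the order of layers and the weights from the bending of folds is due to Rolnick & Kording (2020), and Grigsby et al. (2023) construct networks with the crossings this requires. Lemma 1 is a version of generic transversality (Masden, 2022). Removing non-generic competitors by a dimension count is the strategy of Grillo & Montúfar.

## 3 PIECE-WISE LINEAR NETWORKS

**Notation.** There are $n=L-1$ hidden layers. The pre-activation of a unit $u=(l,i)$, as a function of the input, is $h_u$. The weight from $u$ to $v$ is $W[v,u]$. Primes mark quantities belonging to a second network $\eta$. We write $\Delta\sigma(t)$ for the right slope minus the left slope at $t$. A hidden unit $u$ is *critical* at $z$ if $h_u(z)\in B$.

**Normalised activation.** Composing $\sigma$ with affine bijections on either side only reparameterises the networks, so it affects neither theorem. We therefore assume that $0\in B$, that $(0,r)$ is a piece on which $\sigma(t)=t$, and that
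$$r=\infty\qquad\text{or}\qquad B\subseteq[0,\infty).\tag{3}$$
To achieve this, use an unbounded piece of nonzero slope if there is one, and the second piece from the left otherwise.

**General network.** Let $K$ be the field generated over $\mathbb Q$ by the breakpoints, slopes and intercepts of $\sigma$. A network is *general* if its parameters are algebraically independent over $K$. As $K$ is countable, almost every network is general. We call $\theta$ *weakly identifiable* if every general $\eta$ satisfying (1) is equivalent to $\theta$.

## 4 FOLD-SETS

In a general network, the critical units serve as local coordinates.

**Lemma 1.** *Let $u_1,\dots,u_m$ be the critical units of a general network at $z$. There is a positively homogeneous piece-wise linear homeomorphism $\xi$ of $\mathbb R^{d_0}$ such that $\xi_i(x)=h_{u_i}(z+x)-h_{u_i}(z)$ for $i\le m$ and small $x$. Its inverse is linear on each orthant obtained by fixing the signs of $\xi_1,\dots,\xi_m$.*

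Consequently, an arbitrarily small move of $z$ keeps any chosen subset of these units critical and makes all other units non-critical. We call this *isolating* the subset.

The *fold-set* of $f=h_\theta|_{\mathcal Z}$ consists of the points near which $f$ is not affine. Constant pieces of $\sigma$ can hide critical units from the fold-set. We therefore work on the *transparent set* $T$, which consists of the points having a neighbourhood in which $f$ is constant on no nonempty open set. This set is open and depends only on $f$.

**Lemma 2.** *Let $\theta$ be general.*

*(a) If every hidden layer has a unit whose pre-activation at $z\in\mathcal Z$ is interior to a piece of nonzero slope, then $z\in T$. If $\sigma$ has no constant piece, then $T=\mathcal Z$.*

*(b) A point of $T$ lies in the fold-set if and only if some unit is critical there.*

## 5 SHEETS

A *sheet* of a hidden unit $u$ at level $t\in B$ is a connected component of $\{z\in T: h_u(z)=t\}$. In this section, $\theta$ and $\eta$ are general networks of arbitrary architectures with $h_\theta=h_\eta$ on $\mathcal Z$.

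**Lemma 3.** *For each sheet $C$ of $u$, there are a unique unit $u'$ of $\eta$, critical along $C$, and a unique affine bijection $\varphi$ such that $h'_{u'}=\varphi(h_u)$ on a neighbourhood of $C$. At each point of $T$, this gives a bijection between the critical units of the two networks.*

We call $u'$ the *partner* of $C$. Once a sheet $C_u$ has been chosen, $\varphi_u$ denotes its affine map and $\lambda_u$ the slope of that map. For an output unit $v$, put $v'=v$ and $\varphi_v=\mathrm{id}$.

**Lemma 4.** *(a) If sheets $C_u,C_v$ of distinct units meet, then $u'\ne v'$. Moreover, $u$ is in a lower layer than $v$ if and only if $u'$ is in a lower layer than $v'$.*

*(b) Let $C_u$ have level $t$. Suppose that $v$ and $v'$ lie in the layers directly above $u$ and $u'$, and that $C_v$ meets $C_u$ or $v$ is an output. Then*
$$W'[v',u']\;\Delta(\sigma\circ\varphi_u)(t)=\lambda_v\,W[v,u]\;\Delta\sigma(t).\tag{4}$$

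An equivalence changes each pre-activation by an affine bijection preserving $B$. The conclusions of both lemmas therefore remain valid when $\eta$ is replaced by an equivalent network.

## 6 MAIN RESULTS

A dimension count reduces both theorems to general competitors.

**Lemma 5.** *If $\mathcal Z$ is an open ball or $\mathbb R^{d_0}$, the identifiable parameters form a semialgebraic set. The parameters that are weakly identifiable but not identifiable form a null set.*

**Main proof idea.** We want enough sheets to meet inside $T$, and every breakpoint of every unit to be visible. With a saturating activation and narrow layers, these aims compete. We use the first two units of each layer as two *lanes* that carry two input coordinates through the network. One lane keeps the network transparent while the other passes through its breakpoints. Sheets from different lanes need not meet, and the weights between the lanes are recovered algebraically.

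To make this precise, let $\mathcal Z$ be an open ball. Put $\mathcal Z_0=\mathcal Z$ and
$$\mathcal Z_l=\{z\in\mathcal Z: 0<h_w(z)<r\text{ for all }w\text{ in layers }1,\dots,l\}.$$
These sets are open and convex.

**Anchored network.** A general network with $d_0,\dots,d_n\ge2$ is *anchored* if there are points $z_{u,t}\in\mathcal Z$, one for each hidden unit $u=(l,i)$ and each $t\in B$, such that:

- **(A1)** $h_u(z_{u,0})=0$, and $0<h_w(z_{u,0})<r$ for every other hidden unit $w$.
- **(A2)** $z_{u,t}\in\mathcal Z_{l-1}\cap T$ and $h_u(z_{u,t})=t$, and some other unit of layer $l$ has pre-activation in $(0,r)$ at this point.
- **(A3)** With $C_u$ the sheet of $u$ through $z_{u,0}$, the sheets $C_{(l,i)}$ and $C_{(m,j)}$ meet whenever $|l-m|\le1$ and $\{i,j\}\ne\{1,2\}$.

**Lemma 6.** *If $d_0,\dots,d_n\ge2$ and $\mathcal Z$ is a sufficiently large ball about the origin, there is a nonempty open set of parameters in which every general network is anchored.*

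**Lemma 7.** *Anchored networks are weakly identifiable.*

**Proof of Theorem 1.** Shrink $\mathcal Z$ to a ball, and change the input coordinates affinely so that Lemma 6 applies. By Lemmas 5–7, almost every parameter in a nonempty open set is identifiable. A semialgebraic set of positive measure has nonempty interior. $\square$

For Theorem 2, the crossings are forced by the behaviour of the network at infinity.

**Lemma 8.** *Assume the hypotheses of Theorem 2 and condition (2), and let $\mathcal Z=\mathbb R^{d_0}$. Every general network has sheets $C_{u,t}$, one for each hidden unit $u$ and level $t\in B$, such that $C_{u,t}$ meets $C_{v,t'}$ whenever $u\ne v$ lie in equal or consecutive layers.*

Given these sheets, the layers can be matched from the bottom up. When (2) fails, a unit can stay in one piece of $\sigma$ on all inputs, and its bias is then undetermined. Both arguments are carried out in Appendix A.5.

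**Discussion of assumptions.** Some restriction on the competitor is necessary, since one can always add a unit with zero outgoing weights. The widths are at least two so that the input gradients of different units can point in different directions. Theorem 2 needs an unbounded domain, because on a bounded one a large bias keeps a unit away from $B$.

## 7 DISCUSSION & FUTURE WORK

The existence of identifiable networks does not depend on any feature of ReLU beyond piece-wise linearity, nor on knowing the architecture in advance. Whether almost all networks are identifiable does depend on the activation, through its slopes at infinity.

Among deep architectures with widths at least two, Theorem 2 leaves one case undecided: a surjective activation with a constant piece, such as soft thresholding, when (2) holds and some width equals two. It would also be interesting to treat activations with curved pieces, and activations that are themselves trained.

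# A APPENDIX

| Statement | Proof |
|---|---|
| Lemmas 1–4 | A.1 |
| Lemma 5 | A.2 |
| Lemma 6 | A.3 |
| Lemma 7 | A.4 |
| Lemma 8 and Theorem 2 | A.5 |

## A.1 FOLD-SETS AND SHEETS

Gradients are row vectors. Let $K_l$ be the field generated by $K$ and the entries of $W_1,\dots,W_l$. For $u=(l,i)$, let $g_u$ be row $i$ of $W_l\cdots W_1$. Thus $\nabla h_u=g_u$ on $\mathcal Z_{l-1}$. When a piece of $\sigma$ has been selected at each unit of layer $l$, the diagonal matrix of their slopes is denoted $D_l$.

**Lemma A.1.** *Let $\theta$ be general.*

*(a) If $0\ne q\in K_l^{d_l}$, $m>l$, and $D_{l+1},\dots,D_{m-1}\ne0$, then every entry of $W_mD_{m-1}\cdots D_{l+1}W_{l+1}q$ is nonzero.*

*(b) Let $v$ be a unit. Let the matrix $J$ and the row vector $g$ have entries in the field generated by $K$ and the weights outside the row $W[v,:]$. If $\operatorname{rank}J\ge2$, then $W[v,:]J$ is not a multiple of $g$.*

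*(c) If $d_0,\dots,d_n\ge2$, the vectors $g_u$ of all hidden and output units are pairwise linearly independent.*

*Proof.* (a) The entries of each row of $W_{l+1}$ are linearly independent over $K_l$. So $W_{l+1}q$ has no zero entry, and $D_{l+1}W_{l+1}q$ is a nonzero vector over $K_{l+1}$. Continue by induction.

(b) Choose $\zeta$ over the stated field with $g\zeta=0$ and $J\zeta\ne0$. Then $W[v,:]J\zeta\ne0$.

(c) A minor that is nonzero as a polynomial is nonzero at $\theta$. Hence $W_l\cdots W_1$ has rank $\min(d_0,\dots,d_l)$. The $g_u$ are nonzero by (a). Apply (b) to the higher of the two units, or to either one if they share a layer. $\square$

**Proof of Lemma 1.** Order $u_1,\dots,u_m$ by layer and put $t_i=h_{u_i}(z)$. At each hidden unit, replace $\sigma$ by the affine function of the piece used at $z$, taking the left piece at critical units. Then $h_{u_i}-t_i$ becomes an affine function $z'\mapsto a_iz'+\beta_i$ that vanishes at $z$. The vector $a_i$ has entries in $K_L$. The number $\beta_i$ equals $b_{u_i}$ plus an affine function, over $K_L$, of the biases in lower layers.

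Suppose the $a_i$ are linearly dependent. Choose a nontrivial relation $\sum_ic_ia_i=0$ over $K_L$. Evaluation at $z$ gives $\sum_ic_i\beta_i=0$. If $j$ is the last index with $c_j\ne0$, then $b_{u_j}$ has coefficient $c_j$ in this equation. This contradicts generality.

We can therefore complete the forms $y_i=a_ix$ to linear coordinates $y_1,\dots,y_{d_0}$. Restoring $\sigma$ gives, for small $x$,
$$\xi_i=y_i+\sum_j c_{ij}\,\Delta\sigma(t_j)\max(\xi_j,0).\tag{5}$$
The sum runs over the critical units in layers below $u_i$. If $u_i$ and $u_j$ lie in layers $p$ and $l$, then $c_{ij}$ is the corresponding entry of $W_pD_{p-1}\cdots D_{l+1}W_{l+1}$. Use (5) to define $\xi_i$ for all $x$, and set $\xi_i=y_i$ for $i>m$. This system is unitriangular, and solving it for $y$ proves all the claims. $\square$

**Proof of Lemma 2.** Points without critical units are dense by Lemma 1. At such a point, the Jacobian of $f$ is $W_LD_n\cdots D_1W_1$. By Lemma A.1(a), it is nonzero when all $D_l$ are nonzero. This gives (a).

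Next observe that

$(*)$ at a point of $T$, every hidden layer $l$ without critical units has $D_l\ne0$,

since otherwise $f$ would be constant near that point.

For (b), the function $f$ is affine near any point without critical units. Conversely, the fold-set is closed in $\mathcal Z$, so by isolation it suffices to consider a point of $T$ with exactly one critical unit $u=(l,i)$, at level $t$. Across the level set of $u$, the Jacobian jumps by
$$(W_LD_n\cdots D_{l+1}W_{l+1}e_i)\,\Delta\sigma(t)\,\nabla h_u .$$
This is nonzero by $(*)$, Lemma A.1(a) and Lemma 1. $\square$

**Proof of Lemma 3.** Fix $z\in T$. Let $\xi,\xi'$ be the maps of Lemma 1 for the two networks, which have $m$ and $m'$ critical units at $z$. By Lemma 2(b), the cones $\bigcup_{i\le m}\{\xi_i=0\}$ and $\bigcup_{j\le m'}\{\xi'_j=0\}$ agree near the origin, and hence everywhere. Their complements have the same components. So $\xi'\circ\xi^{-1}$ maps each orthant linearly and bijectively onto an orthant. It follows that $m=m'$. It also follows that on each orthant, $\xi'_1,\dots,\xi'_m$ are nonzero multiples of $\xi_1,\dots,\xi_m$ in some order.

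Consider two orthants adjacent across $\{\xi_i=0\}$. The other coordinates are linearly independent on the common facet. By continuity, each relation $\xi'_j=c\,\xi_p$ with $p\ne i$ therefore holds on both orthants. Thus the order is the same on all orthants, and the factor attached to $\xi_i$ depends only on the sign of $\xi_i$.

Near a point where $\xi_i$ is the only one of $\xi_1,\dots,\xi_m$ to vanish, both $\xi_i$ and the matching $\xi'_j$ are affine in $x$, by (5). So the two factors coincide. This proves the statement locally at $z$.

The local pair $(u',\varphi)$ is unique, because the $\xi'_j$ are independent coordinates. The identity $h'_{u'}=\varphi(h_u)$ holds on a neighbourhood of $z$, so the pair is locally constant along $C$. Since $C$ is connected, the pair is constant. $\square$

**Proof of Lemma 4.** (a) The partners are distinct by Lemma 3. Isolate $u$ and $v$ at a common point of the sheets. Then $u'$ and $v'$ are the only critical units of $\eta$.

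If $u$ is not below $v$, the level set of $h_v$ is locally a hyperplane. If $u$ is below $v$, then (5) describes it as $\{y_2+c\max(y_1,0)=0\}$, where $c\ne0$ by $(*)$ and Lemma A.1(a). This set is not a hyperplane. The same test applies to $u'$ and $v'$, and the level set is the same.

(b) Isolate $u$ and $v$, or only $u$ if $v$ is an output. Locally, $h_u$ is affine and nonconstant, and
$$h_v=W[v,u]\,\sigma(h_u)+\text{affine},\qquad h'_{v'}=W'[v',u']\,\sigma(\varphi_u(h_u))+\text{affine}.$$
Compare the jumps of the gradients in the identity $h'_{v'}=\varphi_v(h_v)$. $\square$

## A.2 COUNTING PARAMETERS

The next lemma shows that a competitor of no greater size has no spare units.

**Lemma A.2.** *Let $\theta$ and $\eta$ be general and satisfy (1). Choose a sheet $C_u$ for each hidden unit of $\theta$, and assume that their partners are distinct. Assume also one of the following.*

*(i) The sheets of any two units in consecutive hidden layers meet.*

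*(ii) The network $\theta$ is anchored, and the $C_u$ are the sheets in (A3).*

*Then every hidden unit of $\eta$ is one of these partners.*

*Proof.* Let $E,E'$ be the numbers of weights and $N,N'$ the numbers of hidden units. Assign nonzero numbers $\mu_w$ to the units of $\eta$, with $\mu=1$ at inputs and outputs. Choose them layer by layer so that, for each hidden $w$, one of the numbers $\mu_wW'[w,\tilde w]/\mu_{\tilde w}$ equals $1$. Let $K'$ be generated over $K$ by all $E'$ rescaled weights of this form. Its transcendence degree over $K$ is at most $E'-N'$. At points without critical units, every $\mu_w\nabla h'_w$ has entries in $K'$.

Put $\nu_u=\mu_{u'}\lambda_u$ for hidden units of $\theta$, and $\nu=1$ at inputs and outputs. Then $\nu_u\nabla h_u$ has entries in $K'$ at non-critical points near $C_u$. For output units, this holds at all non-critical points of $T$. We claim that every number
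$$\omega[v,u]=\nu_vW[v,u]/\nu_u$$
lies in $K'$.

For $v$ in the first layer this is immediate. If $C_v$ meets $C_u$, or $v$ is an output, isolate as in Lemma 4(b). Across $C_u$, the vector $\nu_v\nabla h_v$ jumps by $\omega[v,u]\,\Delta\sigma(t)\,\nu_u\nabla h_u$. Since $\nabla h_u\ne0$, we get $\omega[v,u]\in K'$.

In case (ii), at most one $u$ remains for each $v$. By (A1), every $\nu_ug_u$ has entries in $K'$. The identity $\nu_vg_v=\sum_u\omega[v,u]\,\nu_ug_u$ then puts the remaining coefficient in $K'$ as well.

All $E$ weights of $\theta$ thus lie in the field generated by $K'$ and the $N$ numbers $\nu_u$. Hence $E\le E'-N'+N$. If $N'>N$, then also $E'>E$, which violates (1) for either definition of size. $\square$

**Proof of Lemma 5.** We use three standard facts (van den Dries, 1998). Sets defined by first-order formulas over the real ordered field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic map is $C^1$ outside a subset of its domain of smaller dimension.

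Only finitely many architectures satisfy the size bound. Equivalence and equality of functions on $\mathcal Z$ are first-order conditions. So identifiability is a semialgebraic condition.

We first remove the scalings. If $|B|\ge2$, a symmetry permutes $B$, so there are at most two symmetries. In this case call every network *normalised*. If $|B|=1$, the symmetries are scalings and include all positive ones. In this case call a network *normalised* if each hidden unit's vector of incoming weights and bias has Euclidean norm $0$ or $1$. Every network is equivalent to a normalised one, by rescaling from the bottom up.

The normalised networks of an architecture form finitely many manifolds. The *principal* one, on which all these norms are $1$ if $|B|=1$, has dimension $\operatorname{size}+d_L$ if $|B|=1$ and $\operatorname{size}$ otherwise. Any others have smaller dimension. An equivalence class meets the principal manifold in a finite set.

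For $|B|=1$, scaling identifies the product of the principal manifold and $(0,\infty)^N$ diffeomorphically with an open parameter set of full measure. A scaling-invariant set is therefore null exactly when its trace on the principal manifold is null. In particular, almost every point of a principal manifold is *regular*, meaning equivalent to a general network.

Let $\mathcal M$ be the principal manifold of our architecture, and let $D$ be its dimension. For each non-identifiable $\theta\in\mathcal M$, choose semialgebraically a normalised network $G(\theta)$ that satisfies (1) and is not equivalent to $\theta$. Up to a null set, the domain of $G$ is covered by countably many open sets on which $G$ is $C^1$, has constant rank, and takes values in one manifold of dimension at most $D$. Consider one such open set.

If the rank is $D$, then $G$ is a local diffeomorphism into a principal manifold. So $G(\theta)$ is regular for almost every $\theta$, and such a $\theta$ is not weakly identifiable.

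If the rank is smaller, then in local coordinates $G$ is a projection with fibres of positive dimension. By Fubini's theorem, the fibre through almost every $\theta$ contains infinitely many regular points. All of them compute $h_\theta$ on $\mathcal Z$, and only finitely many are equivalent to $\theta$. Again $\theta$ is not weakly identifiable.

Both notions of identifiability are invariant under equivalence, so the lemma follows. $\square$

## A.3 CONSTRUCTION OF ANCHORED NETWORKS

**Proof of Lemma 6.** We work in the plane of the first two input coordinates $(x,y)$, with the other coordinates set to zero. The units $(l,1)$ and $(l,2)$ are *lane units*, and the remaining hidden units are *extra units*.

*Lines.* For small $\varepsilon>0$, put $e_\gamma(s)=\varepsilon(2\gamma s-\gamma^2)$. Then
$$e_\gamma(s)-e_\delta(s)=\varepsilon(\gamma-\delta)(2s-\gamma-\delta).\tag{6}$$
Fix $3>\gamma_0>\gamma_1>\dots>\gamma_n>2$, and distinct numbers $\gamma_u\in(0,\tfrac12)$ for the extra units $u$. Define
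$$\ell_{(l,1)}=x-e_{\gamma_l}(y),\qquad \ell_{(l,2)}=y-e_{\gamma_l}(x),\qquad \ell_u=x+y-1-e_{\gamma_u}(x-y).$$
The first two formulas are also used for $l=0$. The *line* of a unit is the zero set of its function $\ell$.

*Constants.* We choose gains $\kappa_l>0$ and a radius $R$ according to (3).

- If $r<\infty$, choose $\kappa_n,\dots,\kappa_1$ in turn so that $r/\kappa_n\ge10$ and $r/\kappa_{l-1}\ge10+(\max B)/\kappa_l$. Since $r\in B$, we have $\kappa_1<\dots<\kappa_n$. Put $R=10+(\max B)/\kappa_1$, and then take $\varepsilon$ small.
- If $r=\infty$, put $R=10$, take $\varepsilon$ small, and then take all $\kappa_l$ large.

Let $\mathcal Z$ contain the square $[-R,R]^2$.

*A reference network $\theta^\circ$.* The affine map $Q_l=(\ell_{(l,1)},\ell_{(l,2)})$ is $O(\varepsilon)$-close to the identity. In the first layer, set $h_u=\kappa_1\ell_u(x,y)$. In layer $l\ge2$, set
$$h_u=\kappa_l\,\ell_u\circ Q_{l-1}^{-1}\!\left(\frac{\sigma(h_{(l-1,1)})}{\kappa_{l-1}},\frac{\sigma(h_{(l-1,2)})}{\kappa_{l-1}}\right).$$
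Let the output layer be zero. Extra units have zero outgoing weights. Wherever all lane units below $u$ have pre-activation in $[0,r)$, we have $h_u=\kappa_l\ell_u$.

*Transparency.* Since $|\sigma(t)|\le\mathrm{const}\cdot|t|$, the functions $h_u/\kappa_l$ are bounded on the square, uniformly in the gains and in small $\varepsilon$. Hence
$$h_{(l,2)}/\kappa_l=\sigma(h_{(l-1,2)})/\kappa_{l-1}+O(\varepsilon),$$
with a constant depending only on $\sigma$, $n$ and $R$. For $y\in[\frac15,4]$, induction gives $h_{(l,2)}/\kappa_l=y+O(\varepsilon)$, so that $0<h_{(l,2)}<r$ for all $l$. The same holds for the first lane when $x\in[\frac15,4]$.

By compactness, these inequalities persist for $\theta$ near $\theta^\circ$. For general such $\theta$, Lemma 2(a) shows that $T$ contains
$$X=\{(x,y)\in[-R,R]^2: x\in[\tfrac15,4]\text{ or }y\in[\tfrac15,4]\}.$$

*Conditions (A1) and (A2).* Let $p_u$ be the point on the line of $u$ with $y=\gamma_l$ if $u=(l,1)$, with $x=\gamma_l$ if $u=(l,2)$, and with $x-y=\gamma_u$ if $u$ is extra. Then $0<\ell_w(p_u)<4$ for every hidden $w\ne u$. If $u$ and $w$ are in the same lane, or are both extra, this follows from (6). Otherwise it already holds at $\varepsilon=0$. So the conditions in (A1) hold for $\theta^\circ$ at $p_u$.

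For $t\in B$, move $p_u$ parallel to the $x$-axis until $\ell_u=t/\kappa_l$. For the second lane, move parallel to the $y$-axis instead. Call the resulting point $p_{u,t}$. The coordinate that stays fixed lies in $(\frac15,4)$. So $p_{u,t}$ is interior to $X$, and a lane unit of layer $l$ other than $u$ has pre-activation in $(0,r)$ there.

We also have $0<\ell_w(p_{u,t})<r/\kappa_j$ for each $w$ in a layer $j<l$. If $r=\infty$, this holds because $p_{u,t}\to p_u$ as the gains grow. If $r<\infty$, then $t\ge0$. Along the move, $\ell_w$ either increases, or changes by $O(\varepsilon)$ from a value above $\frac15$. Moreover, $\ell_w(p_{u,t})\le5+t/\kappa_l<r/\kappa_j$.

For $\theta$ near $\theta^\circ$, the function $h_u$ is therefore affine and nonconstant near $p_{u,t}$. It takes the value $t$ at a nearby point $z_{u,t}$ of the plane. The strict inequalities above persist at this point, which proves (A1) and (A2).

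*Segments.* Let $S_{(l,1)}$ be the part of the line of $(l,1)$ with $\frac12\le y\le\frac12(\gamma_{l-1}+\gamma_l)$, and define $S_{(l,2)}$ symmetrically. For an extra unit $u$ of layer $l$, let $S_u$ be the part of its line between the lines of $(l-1,1)$ and $(l-1,2)$. The endpoints of this segment are near $(0,1)$ and $(1,0)$. Each $S_u$ lies in the interior of $X$ and has $p_u$ in its relative interior.

By (6), every lane unit $w$ below $u$ satisfies $0<\ell_w<4$ on $S_u$, except that $\ell_w$ may vanish at an endpoint. At each endpoint at most one such $\ell_w$ vanishes, and we then say that $w$ *cuts* that endpoint.

For each pair of distinct units in (A3), the two lines meet transversally. For each of the two segments, the intersection point is either interior, or an endpoint cut by the other unit. Up to exchanging $x$ and $y$, there are three cases.

- The lines of $(l,1)$ and $(l+1,1)$ meet at $y=\frac12(\gamma_l+\gamma_{l+1})$. This point is interior to $S_{(l,1)}$ and is the cut endpoint of $S_{(l+1,1)}$.
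- The lines of extra units $u,v$ meet at $x-y=\frac12(\gamma_u+\gamma_v)$, which is interior to both segments.
- The lines of $(m,1)$ and of an extra unit $u$ of layer $l$ meet near $(0,1)$, in the interior of $S_{(m,1)}$. If $m=l-1$, this point is a cut endpoint of $S_u$. If $m\ge l$, it is interior to $S_u$, by (6).

*Condition (A3).* For $\theta$ near $\theta^\circ$, let $\hat h_u$ be the pre-activations obtained by replacing $\sigma$ with the identity at all lane units. At $\theta^\circ$ we have $\hat h_u=\kappa_l\ell_u$, whichever pieces the extra units use. Hence, as $\theta\to\theta^\circ$, the function $\hat h_u-\kappa_l\ell_u$ tends to zero locally uniformly on the plane, and its Lipschitz constant tends to zero.

So $\Gamma_u=\{\hat h_u=0\}$ is a graph over the line of $u$, with small Lipschitz constant, and it converges locally uniformly to that line. If the lines of $u$ and $w$ are transversal, then $\hat h_w$ is strictly monotone along $\Gamma_u$. In that case $\Gamma_u\cap\Gamma_w$ is a single point, which converges to the intersection of the lines.

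Let $\hat S_u$ be an arc of $\Gamma_u$ approximating $S_u$, where an endpoint cut by $w$ is replaced by the point $\Gamma_u\cap\Gamma_w$. By closeness and monotonicity, $0\le\hat h_w<r$ on $\hat S_u$ for all lane units $w$ below $u$. Induction over the layers then gives $h_u=\hat h_u=0$ on $\hat S_u$. The arc lies in $X\subseteq T$ and contains $z_{u,0}$, so $\hat S_u\subseteq C_u$. In each of the three cases above, the point $\Gamma_u\cap\Gamma_v$ lies on both arcs. This proves (A3). $\square$

## A.4 UNIQUENESS OF ANCHORED NETWORKS

**Proof of Lemma 7.** Let $\eta$ be general and satisfy (1). Let $u'$ and $\varphi_u$ belong to the sheets $C_u$ in (A3).

*Step 1: the units correspond bijectively.* By (A1), the convex set $\mathcal Z_n$ is nonempty and has every $z_{u,0}$ in its closure. It lies in $T$, and $\theta$ has no critical units on it. By Lemma 3, neither does $\eta$. All pre-activations of both networks are therefore affine on $\mathcal Z_n$, and
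$$h'_{u'}=\varphi_u(h_u)\quad\text{on }\mathcal Z_n.\tag{7}$$
By Lemma A.1(c), the partners are distinct. By Lemma A.2, they exhaust the hidden units of $\eta$.

*Step 2: the layers correspond.* Suppose this is known below layer $l$. Consider a unit of $\theta$ in a hidden layer $m>l$. Its sheet meets a sheet from layer $m-1\ge l$, so by Lemma 4(a) its partner lies above layer $l$. Thus layer $l$ of $\eta$ consists of partners of units from layer $l$ of $\theta$.

This layer contains at least two units. If it consisted of $u'$ alone, then by (7) every output would be a function of $h_u$ on $\mathcal Z_n$, contrary to Lemma A.1(c). This settles the case $d_l=2$. If $d_l\ge3$, the sheet $C_{(l,3)}$ meets the sheets of all other units of layer $l$. By Lemma 4(a), all their partners lie in one layer, which must be layer $l$.

So the architectures agree. We permute the units of $\eta$ so that $u'=u$.

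*Step 3: the breakpoints correspond.* We show by induction on $l$ that, for $u$ in layer $l$,
$$h'_u=\varphi_u(h_u)\ \text{ on }\mathcal Z_{l-1},\qquad\text{and}\qquad\varphi_u(B)=B.$$
On $\mathcal Z_{l-1}$, each lower pre-activation $h'_w$ stays in the interval $\varphi_w((0,r))$, which contains no breakpoint. So $h'_u$ is affine on $\mathcal Z_{l-1}$, and (7) extends to this set.

Fix $t\in B$ and isolate $u$ at $z_{u,t}$; this preserves (A2). We first claim that the Jacobian of $f$, on either side of the fold, has a row that is not a multiple of $g_u$. Let $w$ be the other unit provided by (A2). Choose $\zeta$ over $K_l$ with $g_u\zeta=0\ne g_w\zeta$. The derivative of the output of layer $l$ in direction $\zeta$ is a nonzero vector over $K_l$. By $(*)$ and Lemma A.1(a), the derivative of $f$ in direction $\zeta$ is nonzero, which proves the claim.

Let $w_t$ be the unique critical unit of $\eta$ at $z_{u,t}$, so that $w_0=u$. The gradient of $h'_{w_t}$ at $z_{u,t}$ is a nonzero multiple of $g_u$. Suppose $w_t\ne w_0$. Let $v$ be the higher of these two units, or either one if they share a layer. At the point where $v$ is critical, let $J$ be the Jacobian of the input to its layer in $\eta$. The row space of $J$ contains both $g_u$ and the rows of the Jacobian of $f$, so $\operatorname{rank}J\ge2$.

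Neither $J$ nor the gradient of the other unit involves the row $W'[v,:]$. By Lemma A.1(b), the two gradients are not parallel, a contradiction. Hence $w_t=u$, and $\varphi_u(t)=h'_u(z_{u,t})\in B$. Since $B$ is finite, $\varphi_u(B)=B$.

*Step 4: the weights correspond.* If $|B|\ge2$, then $\varphi_u$ has coefficients in $K$ by Step 3. If $B=\{0\}$, we arrange this by rescaling $\eta$ so that $\lambda_u=\pm1$. From now on, only the generality of $\theta$ is used.

The function $\tau_u=\sigma\circ\varphi_u$ has breakpoint set $B$ and coefficients in $K$. Let $\alpha_u$ be its slope on $(0,r)$, and put $c_u=\Delta\tau_u(0)/\Delta\sigma(0)\in K\setminus\{0\}$. For $u=(l,i)$ and $v=(l+1,j)$, equation (4) reads
$$W'[v,u]\,c_u=\lambda_vW[v,u].\tag{8}$$
So far this is known unless $v$ is hidden and $\{i,j\}=\{1,2\}$. Differentiating (7), which also holds for outputs, gives
$$\sum_{w\text{ in layer }l}\big(W'[v,w]\,\alpha_w-\lambda_vW[v,w]\big)\,g_w=0.\tag{9}$$

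Given $u$, choose $v$ in the next layer and $u_0\ne u$ in layer $l$ such that (8) holds for $v$ and every $w\ne u_0$. For $i=2$, take $v=(l+1,2)$ and $u_0=(l,1)$. Otherwise take $v=(l+1,1)$ and $u_0=(l,2)$. If $l=n$, use any output as $v$.

Multiply (9) by a vector $\zeta$ over $K_l$ with $g_{u_0}\zeta=0\ne g_u\zeta$. This gives
$$\sum_{w\ne u_0}W[v,w]\,(\alpha_w/c_w-1)\,g_w\zeta=0.$$
The weights $W[v,w]$ are linearly independent over $K_l$, so $\alpha_u=c_u$. This holds for every hidden $u$. For any $v$, all terms of (9) but at most one now vanish by (8), so the remaining term vanishes too. Thus (8) holds without exception.

*Step 5: each $\varphi_u$ is a symmetry.* Put $\tilde\sigma_u=(\tau_u-\tau_u(0))/c_u$. This function has breakpoint set $B$ and coefficients in $K$, and it equals $\sigma$ on $[0,r)$. Let $\tilde h$ denote the pre-activations of the network with parameters $\theta$ and activation $\tilde\sigma_u$ at each unit $u$. Then $\tilde h=h$ on $\mathcal Z_n$.

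We have $h'_v=\varphi_v(\tilde h_v)$ everywhere. In the first layer this follows from (7). In higher layers, (8) and induction show that the difference is constant, and (7) shows that the constant is zero. In particular, the modified network also computes $f$.

Every nonempty open subset of $T$ contains an open set on which the original and the modified network both use fixed pieces, with slope matrices $D_l\ne0$ and $\tilde D_l$. On this set, each network expresses the constant term of $f$ as an affine function of the biases over $K_L$. By generality, the two expressions have the same coefficients. The coefficient of $b_l$ gives
$$W_LD_n\cdots D_{l+1}W_{l+1}D_l=W_L\tilde D_n\cdots\tilde D_{l+1}W_{l+1}\tilde D_l .$$
Descending induction on $l$, using Lemma A.1(a), yields $\tilde D_l=D_l$ for all $l$.

Finally, use ascending induction. If $\tilde\sigma_w=\sigma$ for all $w$ below $u$, then $\tilde h_u=h_u$. By (A2), the function $h_u$ enters the interior of every piece of $\sigma$ on some open subset of $T$. So $\tilde\sigma_u$ and $\sigma$ have the same slope on every piece, and they are equal.

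Thus $\sigma\circ\varphi_u=c_u\sigma+\tau_u(0)$, and $\varphi_u$ is a symmetry. Applying these symmetries to $\theta$ gives a network with the weights of $\eta$, by (7) and (8). It also has the pre-activations of $\eta$, and therefore the same biases. $\square$

## A.5 ALMOST-EVERYWHERE IDENTIFIABILITY

We need the following form of the Phragmén–Brouwer property. Let $\Omega\subseteq\mathbb R^d$ be open and simply connected. If a finite union of disjoint relatively closed sets separates two points of $\Omega$, then one of these sets does. For two sets with complements $U$ and $V$, this is the injectivity of $H_0(U\cap V)\to H_0(U)\oplus H_0(V)$ in the Mayer–Vietoris sequence. The general case follows by induction.

**Proof of Lemma 8.** Let $\sigma_\infty(t)=s_-t$ for $t\le0$ and $\sigma_\infty(t)=s_+t$ for $t\ge0$. By (2), this is a homeomorphism of $\mathbb R$. Let $h^\infty_u$ be the pre-activations of the network with the same weights, zero biases and activation $\sigma_\infty$. The differences $h_u-h_u^\infty$ are bounded. Fix $M>0$ such that $h_u^\infty>M$ implies $h_u>\max B$, and $h_u^\infty<-M$ implies $h_u<\min B$.

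*Straightening.* For $0\le l\le L-2$, the output of layer $l$ of the homogeneous network has the form $A_l\Psi_l$. Here $\Psi_l$ is a piece-wise linear homeomorphism of $\mathbb R^{d_0}$, and $A_l$ is a matrix over $K_l$ with nonzero rows and rank $\min(d_0,\dots,d_l)$.

For $l=0$, both are the identity. If $s_-=s_+$, take $\Psi_l=\mathrm{id}$ and $A_l=s_+^{\,l}W_l\cdots W_1$. Otherwise the widths up to $d_{L-2}$ are non-increasing, and we let $A_l$ be the projection onto the first $d_l$ coordinates. Then $W_lA_{l-1}$ is surjective, so it equals $A_lG$ for an invertible matrix $G$. Let $\Psi_l$ be $G\Psi_{l-1}$ followed by $\sigma_\infty$ on the first $d_l$ coordinates.

Put $V_u^\pm=\{\pm h_u^\infty>M\}$. Let $v$ lie in hidden layer $l+1$, and let $u\ne v$ be a hidden unit in layer $l$ or $l+1$. In the coordinates $\Psi_l$, the sets $V_u^\pm$ and $V_v^\pm$ are half-spaces. By Lemma A.1(b), the normals for $u$ and $v$ are not parallel. So these sets are connected, and each of $V_u^\pm$ meets each of $V_v^\pm$.

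*Moving into $T$.* If $\sigma$ has no constant piece, put $\Omega=\mathbb R^{d_0}=T$ and $\pi=\mathrm{id}$. Otherwise all input and hidden widths are at least three, and we put
$$m(z)=\min_{1\le l\le n}\max_i|h^\infty_{(l,i)}(z)|,\qquad\Omega=\{m>0\},\qquad\pi(z)=\big(1+M/m(z)\big)z.$$
Then $m(\pi(z))>M$, so $\pi(\Omega)\subseteq T$ by Lemma 2(a).

The complement of $\Omega$ is the union of the sets $\Psi_{l-1}^{-1}(\ker W_lA_{l-1})$. It is a closed polyhedral set of codimension at least three. By general position, $\Omega$ is simply connected, and the sets $V_u^\pm\cap\Omega$ are still connected and still meet as above. Replace $V_u^\pm$ by these intersections.

*Crossing.* The semialgebraic set $\{z\in\Omega:h_u(\pi(z))=t\}$ has finitely many components. It separates $V_u^+$ from $V_u^-$, because $\pi$ multiplies each point by a factor at least one. Hence one component $Y_{u,t}$ already separates them.

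Each of $V_u^+$ and $V_u^-$ is connected and meets both $V_v^+$ and $V_v^-$, so each meets $Y_{v,t'}$. The connected set $Y_{v,t'}$ must therefore meet $Y_{u,t}$. Let $C_{u,t}$ be the sheet of $u$ containing $\pi(Y_{u,t})$. $\square$

**Proof of Theorem 2, sufficiency.** By Lemma 5, it is enough to show that general networks $\theta,\eta$ satisfying (1) are equivalent. Put $C_u=C_{u,0}$.

By Lemmas 8 and 4(a), the partners of the sheets $C_u$ from one layer are distinct and lie in a common layer of $\eta$. The index of that layer increases strictly with the layer of $u$. By Lemma A.2, the partners exhaust the hidden units of $\eta$, so the architectures agree. Each $C_{u,t}$ meets $C_v$ for another unit $v$ in the layer of $u$, so its partner also lies in that layer.

Suppose that, after applying equivalences to $\eta$, the two networks have the same parameters below the hidden layer $l$. Let $u$ lie in layer $l$, and let $w$ and $\varphi$ be the partner and affine map of $C_{u,t}$. The difference $h'_w-\varphi(h_u)$ is an affine function of the common input to layer $l$, and it vanishes near $C_{u,t}$.

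All its coefficients are zero. This is clear if $l=1$. If $l>1$, take any unit $\tilde u$ of layer $l-1$, and isolate $u$ and $\tilde u$ at a point of $C_{u,t}\cap C_{\tilde u}$. The only term that is not locally affine there is $\sigma(h_{\tilde u})$, so its coefficient vanishes.

Thus the row of $w$ in $W'_l$ is a nonzero multiple of the row of $u$ in $W_l$. The unit $w$ is also the partner of some $C_v$ from layer $l$, so the same is true with $v$ in place of $u$. The rows of $W_l$ are pairwise independent, so $v=u$ and $\varphi=\varphi_u$. Hence $\varphi_u(t)\in B$ for every $t\in B$. As in A.4, permute and rescale $\eta$ so that, in layer $l$, we have $u'=u$ and $\tau_u=\sigma\circ\varphi_u$ has coefficients in $K$.

Fix a unit $v$ of layer $l+1$, and apply (4) to all the sheets $C_{u,t}$. It shows that $c_u=\Delta\tau_u(t)/\Delta\sigma(t)$ does not depend on $t\in B$, and that $W'[v',u]\,c_u=\lambda_vW[v,u]$. Therefore $\tau_u/c_u-\sigma$ is affine, with some slope $\beta_u\in K$, and
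$$h'_{v'}-\varphi_v(h_v)=\lambda_v\sum_uW[v,u]\,\beta_u\,h_u+\mathrm{const}.$$
The left side vanishes on an open subset of $T$. At a point of that subset without critical units, the gradients $\nabla h_u$ are nonzero vectors over $K_l$, by $(*)$ and Lemma A.1(a). Linear independence of the weights $W[v,u]$ over $K_l$ now gives $\beta_u=0$.

So each $\varphi_u$ is a symmetry. Undoing these symmetries makes layer $l$ of $\eta$ equal to that of $\theta$. Once all hidden layers agree, (4) gives $W'_L=W_L$, and then $b'_L=b_L$. $\square$

**Proof of Theorem 2, necessity.** Suppose (2) fails. We find a hidden unit $v$ and a bounded open set of choices for the parameters other than $b_v$, on which $h_v-b_v$ has a uniform lower bound over all inputs.

If $s_-s_+\le0$, then $\sigma$ is bounded below or above. Take $v$ in layer $2$, with all incoming weights positive in the first case and negative in the second.

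Otherwise $s_-\ne s_+$, and $d_m>d_{m-1}$ for some $1\le m\le L-2$. Write $\sigma(t)=\alpha t+\beta|t|+O(1)$, where $\beta\ne0$. Choose the rows $w_i$ of $W_m$ so that they span $\mathbb R^{d_{m-1}}$ and sum to zero. Take $v$ in layer $m+1$, with all incoming weights equal to $\operatorname{sign}\beta$. As a function of the input $a$ to layer $m$, the quantity $h_v-b_v$ differs by a bounded amount from
$$\sum_iW[v,(m,i)]\,\big(\alpha\,w_ia+\beta|w_ia|\big)=|\beta|\sum_i|w_ia|.$$
This homogeneous function is positive on the unit sphere, and it stays positive under small changes of the weights. This gives the uniform lower bound.

In either case, take $b_v$ large and all weights nonzero. We obtain a nonempty open parameter set on which $h_v>\max B$ for all inputs. For any $\delta>0$, add $\delta$ to $b_v$ and subtract $\delta s_+W[w,v]$ from the bias of each unit $w$ in the next layer. This changes neither the function nor the weights.

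An equivalence class contains only finitely many networks with given nonzero weights. Indeed, the class is finite if $|B|\ge2$. If $|B|=1$, the permutations and the weights determine the scaling factors up to sign, layer by layer. Hence all but finitely many values of $\delta$ give a network that is not equivalent to $\theta$. $\square$
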